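# Linear Messages Are Optimal: A Lifting Theorem and the Exact Bit Complexity of Decentralized Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel optimization requires a vector $H^{-1}b$, where $H$ is a sum of Hessians held by different nodes. Existing methods exchange compressed gradients or Hessian–vector products, and the standard lower bounds assume messages of this kind. We prove that this restriction loses nothing, even in the leading constant. Let the local Hessians be independent and rotation invariant, with arbitrary limiting spectra, and let the dimension $d$ grow. Then every interactive protocol can be replaced by one that sends only noisy linear messages, at the same number of bits per coordinate. This lifting theorem applies to linear systems, eigenvectors and matrix functions alike. Using it, we show that $m$ nodes with a common spectrum need exactly
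$$(1+o(1))\,d\cdot\frac{1+(m-1)\chi}{2}\,\log_2\frac{1-1/\chi}{\epsilon^2},\qquad \chi=\lim_{d\to\infty}\frac{d\,\operatorname{tr}H^{-2}}{(\operatorname{tr}H^{-1})^2},$$
broadcast bits to compute $H^{-1}b$ with relative error $\epsilon$. Sign top-$k$ compression of suitable residuals attains this limit. We also find the exact coefficient of $\log(1/\epsilon)$ for heterogeneous spectra, and a lower bound for every matrix function in terms of its approximate degree.

## 1 Introduction

Bilevel optimization describes tasks in which one learning problem is nested inside another, such as hyperparameter tuning and meta-learning. In its decentralized form, $m$ nodes solve
$$\min_x\ \psi(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}\frac1m\sum_{i=1}^m g_i(x,y).\tag{1}$$
The hypergradient $\nabla\psi$ contains a vector $H^{-1}b$, where $H$ is the sum of the local lower-level Hessians. No average of local solutions gives this vector, and sending the Hessians takes order $d^2$ bits.

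Wen et al. (2024) avoid that cost with C²DFB. Its inner loop exchanges only compressed differences between local vectors and shared reference points. Their work raises a basic question: how many bits are really needed, and are such messages the right ones? A node with unlimited computation could instead send an eigenvector, a sketch, or any nonlinear encoding of its Hessian. It could also interleave very short messages with those of other nodes.

We answer this question for high-dimensional quadratic problems with independent, rotation-invariant Hessians. Our contributions are the following.

- **A lifting theorem (Theorem 1).** Whatever an unrestricted protocol achieves with $Rd$ bits, a protocol with noisy linear messages achieves at any rate above $R$. Lower bounds for linear protocols therefore hold for all protocols, with the same constant.
- **The exact bit complexity of $H^{-1}b$ (Theorem 2).** We obtain a closed form for every number of nodes, every common spectrum and every accuracy. The governing quantity is the trace ratio $\chi$ rather than the condition number.
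- **An optimal algorithm (Algorithm 1).** It uses local linear solves, reference points and sign top-$k$ compression.
- **A bound for every matrix function (Theorem 3).** Up to a factor of two in squared error, $Rd$ bits accomplish no more than products of $3R$ local matrix functions.

All results are limits as $d\to\infty$ with the other parameters fixed. The lower bounds also hold for worst-case inputs and on every network. The matching upper bounds concern the random model and broadcast communication.

Section 2 discusses earlier work, and Section 3 fixes the communication model. Section 4 presents the input model and the algorithm. Section 5 states the results, and Section 6 evaluates them on two examples. The proofs are in the supplementary material.

## 2 Related work

### 2.1 Bilevel optimization

Kwon et al. (2023) developed a fully first-order method, which Wen et al. (2024) combined with decentralized compression. Chen et al. (2023) treat the product $H^{-1}b$ as a separate decentralized subproblem. Recent lower bounds address the condition number (Chen, Ji, and Zhang 2026) and stochastic gradients (Gu, Wu, and Yang 2026). They count oracle calls rather than bits.

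### 2.2 Communication lower bounds

Arjevani and Shamir (2015) and Scaman et al. (2017) prove round lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ under span assumptions, where $\kappa$ is the condition number. Arjevani and Shamir ask for multi-round lower bounds without such assumptions.

The unconditional bounds of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) have order $d\log(1/\epsilon)$ per node. The latter paper leaves the dependence on conditioning open. Vempala, Wang, and Woodruff (2020) and Ghadiri et al. (2024) prove further bounds for exact linear systems, regression and linear programming, in terms of the input word length.

Exact constants under unlimited interaction are known for few problems. Examples are the AND function (Ma and Ishwar 2013) and set disjointness (Braverman et al. 2013). We know of no earlier such result for solving linear systems.

### 2.3 Techniques we build on

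Lifting theorems for Boolean problems (Göös, Pitassi, and Watson 2017) refine a protocol until its rectangles are pseudorandom. We borrow this strategy and implement it by an energy increment, as in correlation rounding (Raghavendra and Tan 2012).

The limit calculations use free probability. In particular, we use the resolvent expansion of Haagerup (1997) and a product formula of the type studied by Boca (1991).

Without compression, Algorithm 1 is a form of vector approximate message passing (Rangan, Schniter, and Fletcher 2019). Han et al. (2016) study compressed message passing. Celentano, Montanari, and Wu (2020) prove optimality of message passing among first-order methods.

Our reference points follow Koloskova, Stich, and Jaggi (2019) and Wen et al. (2024). Coding by extreme coordinates follows No and Weissman (2016). Channel simulation by rejection sampling follows Harsha et al. (2010).

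## 3 Preliminary

### 3.1 Hypergradients and protocols

There are $m\ge2$ nodes. Node $i$ holds a symmetric matrix $A_i\in\mathbb R^{d\times d}$, and a unit vector $b$ is public. Put $H=\sum_iA_i$. For positive definite $A_i$, consider (1) with
$$g_i(x,y)=\tfrac12y^\top A_iy-\tfrac1m x^\top y,\qquad f_i(x,y)=\tfrac12\|x\|^2-b^\top y.$$
Then $\nabla\psi(x)=x-H^{-1}b$. Finding $u$ with $\|\nabla\psi(u)\|\le\epsilon\|\nabla\psi(0)\|$ is thus the same as achieving
$$\|u-H^{-1}b\|\le\epsilon\|H^{-1}b\|.\tag{2}$$

**Definition 1.** In a *protocol*, nodes broadcast one bit at a time. The transcript and public randomness determine the next speaker and the final output. Each bit is any measurable function of the speaker's input, the transcript, and public or private randomness. A protocol has *rate* $R$ if it sends at most $Rd$ bits.

Let $\mathsf{CC}_d(\epsilon)$ be the least number of bits with which a protocol achieves (2) with probability at least $2/3$. The probability includes the random inputs of Section 4.2.

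Broadcast can simulate communication on any network, so our lower bounds apply to every topology. Conversely, a connected network can deliver a broadcast bit with $m-1$ transmissions.

### 3.2 The compressor

**Definition 2.** For $\delta\in(0,1)$, the compressor $\mathcal Q_\delta$ uses a fresh public Haar orthogonal matrix $O$. Given $\xi$, it sends the positions and signs of the $\lfloor\delta d\rfloor$ largest coordinates of $O\xi$ in absolute value. The decoded vector $\mathcal Q_\delta(\xi)$ is $O^\top$ applied to this sparse sign vector, normalized to unit length.

Let $G$ be standard normal, and define $z_\delta$ by $\Pr(|G|>z_\delta)=\delta$. By the law of large numbers, $\langle\mathcal Q_\delta(\xi),\xi\rangle/\|\xi\|$ tends to
$$\rho(\delta)=\delta^{-1/2}\,\mathbb E\big[|G|\mathbf 1\{|G|>z_\delta\}\big]\ge\sqrt\delta\,z_\delta.$$
This function is continuous and tends to zero with $\delta$. Since $z_\delta^2\sim2\ln(1/\delta)$, the asymptotic rate of one message is at most
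$$\delta\log_2(2e/\delta)\le(1+o_{\delta\to0}(1))\,\frac{\rho(\delta)^2}{2\ln2}.\tag{3}$$

## 4 Decentralized hypergradient computation

### 4.1 Parameter notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a tuple of matrices, $\|\cdot\|$ is the largest operator norm and $\|\cdot\|_F^2$ is the sum of the squared Frobenius norms. Limits of random quantities are in probability.

### 4.2 System modeling

**Assumption 1.** $A_i=U_i\Sigma_iU_i^\top$, where the $U_i$ are independent Haar orthogonal matrices. Each $\Sigma_i$ is deterministic and diagonal, with entries in a fixed compact interval $\mathcal I$. The empirical law of these entries converges weakly to $\nu_i$, and their largest distance from $\operatorname{supp}\nu_i$ tends to zero.

**Assumption 2.** $\mathcal I=[\mu,L]$ with $\mu>0$, and no $\nu_i$ is a point mass.

Assumption 2 is needed only for the results on $H^{-1}b$.

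An *observable* $F(A)$ is a limit of real noncommutative polynomials in $A_1,\dots,A_m$. The limit is in operator norm, uniformly over self-adjoint operators with spectra in $\mathcal I$. Every continuous function of $H$ is an observable.

Fix finitely many observables $F_l$ and a number of output vectors $u_1,\dots,u_k$. With $u_0=b$, the *statistic* of a protocol is the list
$$\big(\langle u_a,F_l(A)u_{a'}\rangle\big)_{a,a',l}.$$
Squared errors, residual norms, quadratic objective values and Rayleigh quotients are all functions of such a list.

Let $\mathcal A_i$ be the algebra of bounded real functions with finitely many discontinuities, none at an atom of $\nu_i$.

**Definition 3.** A *linear protocol* has speakers $i_1,\dots,i_N$ and messages
$$v_0=b,\qquad v_j=\sum_{a<j}f_{ja}(A_{i_j})\,v_a+\sigma_j(A_{i_j})\,\zeta_j.$$
Here the $\zeta_j\sim\mathcal N(0,I/d)$ are independent, $f_{ja},\sigma_j\in\mathcal A_{i_j}$, and $\inf\sigma_j>0$. The outputs are fixed linear combinations of the messages. None of these choices depends on $d$. The *rate* is $\sum_jr_j/\ln2$, where
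$$r_j=\tfrac12\Big(\lim_{d\to\infty}\|v_j\|^2-1-\int\ln\sigma_j^2\,d\nu_{i_j}\Big).$$

The number $r_j$ is the relative entropy per coordinate of the conditional law of $v_j$ from $\mathcal N(0,I/d)$. Hessian–vector products and local linear solves are among the allowed operations.

The statistic of a linear protocol has a deterministic limit (Proposition 1). Let $\mathcal M(R)$ be the set of these limits over all linear protocols of rate less than $R$.

### 4.3 Algorithm design

The algorithm rests on the following splitting of $H^{-1}$.

**Lemma 1.** Under Assumption 2, there are $s>0$ and $\omega_i\ge0$ such that
$$\int\frac{s}{\lambda+\omega_i}\,d\nu_i(\lambda)=1\quad\text{for all }i,\qquad\sum_i\omega_i=(m-1)s.$$
Define
$$B_i=s(A_i+\omega_iI)^{-1}-I,\qquad\gamma_i=\int\Big(\frac s{\lambda+\omega_i}-1\Big)^2d\nu_i,\qquad\beta_i=\frac{\gamma_i}{1+\gamma_i}.$$
Then $\beta:=\sum_i\beta_i<1$. Moreover, if $z_i=B_i(b+\sum_{l\ne i}z_l)$ for all $i$, then $H^{-1}b=(b+\sum_iz_i)/s$.

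Each node maintains a public reference point $\hat z_i$ for $z_i$. It compresses its residual
$$\xi_i=B_i\Big(b+\sum_{l\ne i}\hat z_l\Big)-\hat z_i.\tag{4}$$

> **Algorithm 1: Compressed residual exchange**
>
> **Input:** a public schedule of triples $(i,\delta,p)$.
>
> **Initialize:** $\hat z_1=\dots=\hat z_m=0$.
>
> **For** each triple $(i,\delta,p)$:
> 1. Node $i$ computes $\xi_i$ by (4) and broadcasts $\mathcal Q_\delta(\xi_i)$.
> 2. Every node sets $\hat z_i\leftarrow\hat z_i+p\,\mathcal Q_\delta(\xi_i)$.
>
> **Output:** $(b+\sum_i\hat z_i)/s$.

Each step takes polynomial time. The schedule is given in Appendix B.5. It depends only on the $\nu_i$, the accuracy and the allowed excess rate, and it consists of many very sparse messages.

## 5 Complexity analysis

### 5.1 Value functions framework

We track three quantities:
$$\text{residual energy: }\ \Omega_i=\lim_{d\to\infty}\|\xi_i\|^2,$$
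$$\text{error value: }\ \Omega=\sum_i(1-\beta_i)\Omega_i,\qquad\text{information value: }\ \Phi=\sum_i(1-\beta_i)\ln\Omega_i.$$
They describe every linear protocol, whether or not it resembles Algorithm 1.

**Lemma 2.** Under Assumptions 1 and 2, reference points can be attached to any linear protocol so that the following hold.

1. Initially $\Omega_i=\gamma_i$, so $\Omega=\beta$.
2. If node $i$ sends message $j$, then for some $p$ with $p^2\le(1-e^{-2r_j})\Omega_i$,
$$\Omega_i\leftarrow\Omega_i-p^2,\qquad\Omega_l\leftarrow\Omega_l+\gamma_lp^2\quad(l\ne i).\tag{5}$$
3. Among linear combinations of the messages, the least limiting squared relative error for $H^{-1}b$ is $\Omega$. It is attained by $(b+\sum_i\hat z_i)/s$.

Also, $\chi:=\lim d\operatorname{tr}H^{-2}/(\operatorname{tr}H^{-1})^2$ equals $1/(1-\beta)$.

### 5.2 Complexity results

**Theorem 1 (lifting).** Let Assumption 1 hold, and let $R>0$.

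**(a)** Every point of $\mathcal M(R)$ is the limit of the statistics of protocols of rate $R$.

**(b)** Take any sequence of protocols of rate $R$ with uniformly bounded outputs, and any $R'>R$. Then the distance from their statistic to $\mathcal M(R')$ tends to zero in probability.

The proof of (b) follows the conditional means of the nodes' spectral projections, given the transcript. These means form a martingale whose total squared Frobenius variation is bounded independently of $d$. The protocol therefore splits into boundedly many steps, each of which is either small or made by one node. Independence makes the contributions of different nodes to a small step nearly orthogonal. We can then put the contributions in sequence and realize them by linear messages.

**Theorem 2 (exact bit complexity).** Let Assumptions 1 and 2 hold, and let $0<\epsilon^2<\beta$.

**(a)** If $\nu_1=\dots=\nu_m$, then
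$$\lim_{d\to\infty}\frac{\mathsf{CC}_d(\epsilon)}d=\frac{1+(m-1)\chi}{2}\,\log_2\frac{1-1/\chi}{\epsilon^2}.$$

**(b)** In general, put
$$\Lambda=m-\beta+\frac{\big(\sum_i\sqrt{\beta_i(1-\beta_i)}\big)^2}{1-\beta}.$$
The lower and upper limits of $\mathsf{CC}_d(\epsilon)/d$ both differ from $\frac\Lambda2\log_2(\beta/\epsilon^2)$ by at most a constant independent of $\epsilon$.

Algorithm 1 achieves the upper bounds up to an arbitrarily small excess rate. The statements remain true if $2/3$ is replaced by any success probability in $(0,1)$.

*Remark.* For $\epsilon^2>\beta$, the output $b/s$ needs no communication. One may also let a node use its own input to form the output. That node could publish its answer with $d\log_2(1/\epsilon)+O(d)$ bits while doubling $\epsilon$, so the coefficient $\Lambda$ falls by at most one.

For an observable $F$, let $a_k(F)$ be the energy of $F(A)b$ at depth $k$, as defined in Appendix A. The tail $\sum_{l>k}a_l(F)$ is the least limiting squared error achievable by sums of products of at most $k$ local matrix functions applied to $b$.

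**Theorem 3 (all matrix functions).** Under Assumption 1, the output $u$ of any protocol of rate $R$ satisfies
$$\|u-F(A)b\|^2\ge\sum_{k\ge1}a_k(F)\,\Pr\big(\mathrm{Poisson}(2R\ln2)<k\big)-o_P(1).$$
The sum is at least $\frac12\sum_{k>3R}a_k(F)$.

**Corollary 1.** Let $m=2$ and $\nu_1=\nu_2=\frac12(\delta_{-1}+\delta_1)$. Let $f:[-1,1]\to[-1,1]$ be continuous. Let $k$ be the least degree of a polynomial within $\epsilon$ of $f$ in $L^2$ of the arcsine law. Computing $f(H/2)b$ with error $\epsilon/2$ requires rate at least $k/3$. Rate $O(k\log(2+k/\epsilon))$ suffices for error $2\epsilon$.

## 6 Examples

### 6.1 Coefficient tuning with Gaussian features

Let $A_i=\frac1dX_i^\top X_i+\frac\lambda mI$ with $\lambda>0$, where $X_i$ has $\lfloor\phi d/m\rfloor$ standard Gaussian rows. These are the Hessians of ridge regression with about $\phi d$ samples in total. Conditionally on the eigenvalues, our assumptions hold almost surely for large $d$ (Marchenko and Pastur 1967; Bai and Yin 1993).

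The limit $G=\lim d^{-1}\operatorname{tr}H^{-1}$ solves $1/G=\lambda+\phi/(1+G)$. Differentiating in $\lambda$ gives $1-1/\chi=\phi G^2/(1+G)^2$. For $\phi>1$, the optimal rate therefore tends, as $\lambda\to0$, to
$$\frac12\Big(1+\frac{(m-1)\phi}{\phi-1}\Big)\log_2\frac1{\phi\epsilon^2}.$$
With ten nodes, $2d$ samples and one percent error, this is about $117$ bits per coordinate in total. That is less than one half-precision vector per node.

### 6.2 Ill-conditioned lower levels

Let $\kappa=L/\mu>m-1$ and $n=\sqrt{\mu L/(m-1)}$, so that $\mu<n<L$. There is a law $\nu$ on $\{\mu,L\}$ for which Lemma 1 holds with all $\nu_i=\nu$, $s=mn$ and $\omega_i=(m-1)n$. For this law,
$$\gamma_i=\frac{(L-n)(n-\mu)}{(L+\omega_i)(\mu+\omega_i)},\qquad\Lambda=\frac m{1-(m-1)\gamma_i}=\frac m2+\frac{\sqrt{m-1}\,(\kappa+1)}{2\sqrt\kappa}.$$
Thus the familiar factor $\sqrt{m\kappa}$ appears as one special case of Theorem 2, with an explicit constant.

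## 7 Conclusion

For high-dimensional quadratic problems with independent, rotation-invariant Hessians, noisy linear messages are as efficient as arbitrary ones. This reduces communication complexity to a problem that does not involve the dimension. For hypergradients we solved that problem, and compressed residuals turned out to be optimal. We have not determined the exact constants for correlated Hessians or for point-to-point networks.

---

# Supplementary Material

Appendix A describes the limit space. Appendix B gives the cited tools, the lemmas and the proofs of the theorems.

## A Notations

A *letter* of node $i$ is a function $f\in\mathcal A_i$ with $\int f\,d\nu_i=0$. A *word* is a possibly empty product of letters in which adjacent letters belong to different nodes. A word is *$i$-admissible* if it is empty or its rightmost letter does not belong to node $i$.

Let $L_0^2(\nu_i)$ be the space of mean-zero functions. The free product space is
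$$\mathcal H_0=\mathbb R\ \oplus\ \bigoplus_{k\ge1}\ \bigoplus_{i_k\ne i_{k-1},\dots,i_2\ne i_1}L_0^2(\nu_{i_k})\otimes\dots\otimes L_0^2(\nu_{i_1}).$$
Its *root* is the unit vector of the first summand. Each algebra $\mathcal A_i$ acts on $\mathcal H_0$ by self-adjoint operators, with norms equal to the $L^\infty(\nu_i)$ norms. A word $f_k\cdots f_1$ sends the root to $f_k\otimes\dots\otimes f_1$ (Voiculescu, Dykema, and Nica 1992). We write $A_i$ also for the operator given by the identity function on $\operatorname{supp}\nu_i$.

Let $\mathcal H$ be an orthogonal sum of copies of $\mathcal H_0$, with roots $\zeta_0=b,\zeta_1,\zeta_2,\dots$. The formulas of Definition 3 then define vectors in $\mathcal H$. The number $a_k(F)$ is the squared norm of the component of $F(A)b$ in the tensors of length $k$.

For a finite-dimensional subspace $V\subset\mathcal H$, put
$$\mathcal D_i(V)=\operatorname{span}(\mathcal A_iV)\ominus V.$$
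We call $V$ *tree-like* if $w\,\mathcal D_i(V)\perp V$ for every $i$ and every $i$-admissible word $w$.

## B Proofs

### B.1 Propositions

We use three known results.

**Proposition 1 (asymptotic freeness; Voiculescu 1991; Collins and Śniady 2006).** Under Assumption 1, let $p$ be a polynomial in finitely many matrices $f(A_i)$ with $f\in\mathcal A_i$. Then $d^{-1}\operatorname{tr}p\to\langle b,pb\rangle_{\mathcal H}$.

By rotation invariance, we may take $b$ uniform on the sphere. Given the matrices, $\langle\zeta_a,p\zeta_{a'}\rangle$ then has mean $\mathbf 1\{a=a'\}\,d^{-1}\operatorname{tr}p$ and variance $O(1/d)$. Hence the statistic of every linear protocol converges to its value in $\mathcal H$.

**Proposition 2 (concentration; Meckes 2019, Chapter 5).** There is an absolute constant $C$ with the following property. If $d\ge3$ and $h$ is a mean-zero function on $SO(d)$ that is 1-Lipschitz in Frobenius norm, then $\mathbb Ee^{\lambda h}\le e^{C\lambda^2/d}$ for all $\lambda$.

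**Proposition 3 (matrix Dirichlet law; Olkin and Rubin 1964).** Let $P_1,\dots,P_q$ be the projections of a uniformly random orthogonal decomposition of $\mathbb R^d$, with ranks $d_c\ge N$. Let $X\in\mathbb R^{d\times N}$ be fixed with orthonormal columns. The matrices $G_c=X^\top P_cX$ have joint density proportional to $\prod_c\det(G_c)^{(d_c-N-1)/2}$ on $\{G_c\succ0,\ \sum_cG_c=I\}$.

### B.2 Lemmas for linear protocols

All vectors in this subsection lie in $\mathcal H$.

**Lemma 3.** Let $V$ be tree-like, and write $\mathcal D_i=\mathcal D_i(V)$.

1. If $w$ is $i$-admissible, then $w\mathcal D_i\perp\mathcal A_lV$, unless $w$ is empty and $l=i$.
2. Let $\xi\in\mathcal D_i$ and $\xi'\in\mathcal D_l$. If $w$ is $i$-admissible and $w'$ is $l$-admissible, then
$$\langle w\xi,w'\xi'\rangle=\mathbf 1\{i=l\}\,\langle wb,w'b\rangle\,\langle\xi,\xi'\rangle.$$
3. The compression of a word to $V$ is the product of the compressions of its letters.

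*Proof.* (1) Let $f\in\mathcal A_l$. Outside the excluded case, $fw$ is a linear combination of $i$-admissible words. Hence $\langle w\xi,fv\rangle=\langle fw\xi,v\rangle=0$ for $\xi\in\mathcal D_i$ and $v\in V$.

(2) If either word is empty, the claim is trivial or follows from (1). Otherwise, let $f$ and $f'$ be the leftmost letters. If they belong to different nodes, then $w'^\top w$ is a nonempty $i$-admissible word, and both sides vanish. If they belong to the same node, write $f'f$ as its mean plus a letter. The letter contributes zero by (1), and the mean is handled by induction on the lengths.

(3) For a letter $f$ of node $i$ and $v\in V$, the vector $fv$ is its projection on $V$ plus an element of $\mathcal D_i$. The rest of the word maps that element into $V^\perp$. Induct on the length. ∎

**Lemma 4.** In a linear protocol, every space $\operatorname{span}(v_0,\dots,v_j)$ is tree-like. Suppose node $i$ sends message $j$. Let $V$ and $V'$ be the spans before and after it, and let $\hat v$ be a unit vector spanning $V'\ominus V$.

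1. For $l\ne i$, we have $\mathcal D_l(V')=\mathcal D_l(V)\oplus\{f\hat v:f\text{ a letter of node }l\}$. For such letters, $\langle f\hat v,f'\hat v\rangle=\int ff'\,d\nu_l$.
2. For $\xi\in\mathcal D_i(V)$, we have $\xi-\langle\xi,\hat v\rangle\hat v\in\mathcal D_i(V')$ and $\langle\xi,\hat v\rangle^2\le(1-e^{-2r_j})\|\xi\|^2$.

*Proof.* The line $\mathbb Rb$ is tree-like by the definition of $\mathcal H_0$. Suppose $V$ is tree-like. The component of $v_j$ orthogonal to $V$ is $x+\sigma_j\zeta_j$ for some $x\in\mathcal D_i(V)$. Thus $\hat v$ lies in $\mathcal E=\mathcal D_i(V)\oplus\mathcal A_i\zeta_j$.

Lemma 3(1) and the tensor structure of the copy with root $\zeta_j$ give two facts:

- (A) If $w$ is nonempty and $i$-admissible, then $w\mathcal E$ is orthogonal to $\mathcal E$ and to every $\mathcal A_lV$.
- (B) If $l\ne i$ and $w$ is $l$-admissible, then $w\mathcal D_l(V)\perp V+\mathcal E$.

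For $l\neq i$, the span of $\mathcal A_lV'$ is the sum of $V'$, $\mathcal D_l(V)$ and the vectors $f\hat v$ with $f$ a letter of node $l$. By (A) and (B), these three spaces are orthogonal. Applying (A) to the letter $ff'-\int ff'\,d\nu_l$ completes part 1.

The tree-like condition for $V'$ and $l\neq i$ follows from (B), and from (A) applied to the words $wf$. For node $i$ it follows from (A), because $\mathcal D_i(V')\subset\mathcal E\ominus\mathbb R\hat v$.

The first claim of part 2 is immediate. For the second, put $n^2=\|x\|^2+\int\sigma_j^2\,d\nu_i\le\|v_j\|^2$. Then $\langle\xi,\hat v\rangle^2\le\|\xi\|^2\|x\|^2/n^2$. By $\ln z\le z-1$ and Jensen's inequality,
$$-\ln\Big(1-\frac{\|x\|^2}{n^2}\Big)=\ln n^2-\ln\int\sigma_j^2\,d\nu_i\le2r_j.\qquad∎$$

Next we identify a family of Gram matrices that linear protocols can produce. For each $i$, partition $\mathbb R$ into at most $q$ intervals, called *bins*. We require masses $\alpha_{ic}>0$ under $\nu_i$, and endpoints that are not atoms. Let $P_{ic}$ be the spectral projection of $A_i$ for bin $c$, and put $\mathring P_{ic}=P_{ic}-\alpha_{ic}I$.

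Consider tuples $K=(K_{ic})$ of symmetric matrices with $\sum_cK_{ic}=0$ for every $i$. Their *cost* is
$$\mathcal C(K)=-\frac12\sum_{i,c}\alpha_{ic}\ln\det\Big(I+\frac{K_{ic}}{\alpha_{ic}}\Big)=\frac12\sum_{i,c}\alpha_{ic}\operatorname{tr}\varphi\Big(\frac{K_{ic}}{\alpha_{ic}}\Big),\tag{6}$$
where $\varphi(x)=x-\ln(1+x)$. The cost is $+\infty$ unless every $\alpha_{ic}I+K_{ic}$ is positive definite. It is convex, nonnegative and zero at $K=0$.

We call $K$ *sequential* in an orthonormal basis $e_0,\dots,e_N$ if there are speakers $i_1,\dots,i_N$ with the following property. For $a\le j$, the entry $\langle e_a,K_{ic}e_j\rangle$ vanishes unless $j\ge1$ and $i=i_j$.

**Lemma 5.** Let $K$ be sequential with finite cost. There is a linear protocol with orthonormal messages such that, after identifying $v_j$ with $e_j$:

1. $\langle u',w(\mathring P)u\rangle=\langle u',w(K)u\rangle$ for every word $w$ in the letters $\mathring P_{ic}$ and all $u,u'$ in the span of the messages;
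2. $r_1+\dots+r_j$ is the cost of the compression of $K$ to $\operatorname{span}(e_0,\dots,e_j)$.

*Proof.* We show by induction that $\mathring P$ and $K$ have the same compression to $\operatorname{span}(v_0,\dots,v_j)$. Both compressions vanish for $j=0$.

At step $j$, let $i=i_j$. Write the compression of $\alpha_{ic}I+K_{ic}$ to $\operatorname{span}(e_0,\dots,e_j)$ as $\begin{pmatrix}G_c&k_c\\k_c^\top&h_c\end{pmatrix}$. Regard $G_c^{-1}k_c$ as a combination of earlier messages, and set
$$\alpha_{ic}\sigma_c^2=h_c-k_c^\top G_c^{-1}k_c>0,\qquad v_j=\sum_cP_{ic}\big(G_c^{-1}k_c+\sigma_c\zeta_j\big).$$
Then $(\langle v_a,P_{ic}v_j\rangle)_{a<j}=k_c$ and $\langle v_j,P_{ic}v_j\rangle=h_c$. Summing over $c$ shows that $v_j$ is a unit vector orthogonal to the earlier messages. For the other nodes, the new entries vanish by Lemma 4(1). This completes the induction, and Lemma 3(3) gives part 1.

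Finally, $r_j=-\frac12\sum_c\alpha_{ic}\ln\sigma_c^2$. By the Schur determinant formula, this is the increment of (6). ∎

### B.3 Lemmas for arbitrary protocols

We now work in $\mathbb R^d$ with fixed bins. Put
$$Z_{ic}=P_{ic}-\frac{\operatorname{rank}P_{ic}}d\,I.$$
Then $\mathbb EZ=0$, $\|Z\|\le1$ and $\|Z-\mathring P\|\to0$.

Each transcript of a deterministic protocol corresponds to a *box* $\mathcal S=\prod_i\mathcal S_i$ of inputs. The nodes' inputs are independent given the box. We ignore null boxes and write
$$M(\mathcal S)=\mathbb E[Z\mid\mathcal S],\qquad D(\mathcal S)=\ln\frac1{\Pr(\mathcal S)}.$$
The part $M_i=(M_{ic})_c$ depends only on $\mathcal S_i$.

Let $\eta=d^{-1/10}$. Call $\mathcal S_i$ *regular* if passing to any subset of relative measure at least $d^{-2}$ changes $M_i$ by at most $\eta$ in Frobenius norm. A box is regular if all its factors are. In a regular box, any fixed unit vectors $u,v$ satisfy
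$$\Pr\big(|\langle u,(Z_{ic}-M_{ic})v\rangle|>\eta\ \big|\ \mathcal S\big)\le2d^{-2}.\tag{7}$$
Otherwise one of the two tail events would violate regularity.

**Lemma 6.** Consider a deterministic protocol with $T'\le C_0d$ bits. For large $d$, it can be refined to give nested random boxes $\mathcal S^0,\dots,\mathcal S^{T'}$ with these properties.

1. Each $\mathcal S^t$ is regular and determines the first $t$ bits and all earlier boxes. Consecutive boxes differ in at most one factor.
2. $M^t=M(\mathcal S^t)$ is a martingale with $M^0=0$ and $\mathbb E\|M^{T'}\|_F^2\le C_1$. The constant $C_1$ depends only on $C_0$ and $q$.
3. For deterministic $T\le T'$ and fixed $\varepsilon>0$, we have $\Pr\big(D(\mathcal S^T)>T\ln2+\varepsilon d\big)\to0$.

*Proof.* We first claim that every box satisfies
$$\|M(\mathcal S)\|_F^2\le16Cq\,D(\mathcal S)/d.\tag{8}$$
The law of $A_i$ is unchanged if $U_i$ is drawn from $SO(d)$. For a tuple $Y$ of unit Frobenius norm, $h=\sum_c\langle Y_c,Z_{ic}\rangle$ is a $2\sqrt q$-Lipschitz function of $U_i$. Proposition 2 and Jensen's inequality give
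$$\lambda\,\mathbb E[h\mid\mathcal S_i]\le\ln\frac1{\Pr(\mathcal S_i)}+\frac{4Cq\lambda^2}d.$$
Optimizing over $\lambda$ and $Y$, then summing over $i$, proves (8). In particular, the full input space is regular for large $d$.

After each original bit, the speaker repeats the following while its factor is not regular. It takes a violating subset, fixed in advance for that factor, and announces whether its input lies there.

Let $p\ge d^{-2}$ be the relative measure of this subset. The announcement raises the conditional expectation of $\|M\|_F^2$ by at least $p\eta^2$. It raises that of $D$ by the binary entropy of $p$, which is at most $p\ln(ed^2)$. For fixed $d$, the process $M$ is a bounded martingale. So the expected number of announcements is finite, and the refinement ends almost surely. This proves part 1.

Split $D=D_{\rm old}+D_{\rm new}$ into the nonnegative contributions of original bits and of announcements. The preceding bounds give
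$$\mathbb ED_{\rm new}\le\eta^{-2}\ln(ed^2)\,\mathbb E\|M^{T'}\|_F^2.$$
Also $\mathbb ED_{\rm old}\le T'\ln2$. Since $\eta^{-2}\ln(ed^2)=o(d)$, substitution in (8) proves part 2 and shows that $\mathbb ED_{\rm new}=o(d)$.

Each original bit multiplies the conditional expectation of $\exp(D_{\rm old})$ by at most two. Hence $\mathbb E\exp(D_{\rm old})\le2^T$ at time $T$. Markov's inequality, applied to $\exp(D_{\rm old})$ and to $D_{\rm new}$, proves part 3. ∎

**Lemma 7.** Fix $N$ and $x>0$. For any deterministic subspace of dimension at most $N$, the compression $S$ of $\mathring P$ to it satisfies $\Pr(\mathcal C(S)\ge x)\le e^{-xd+o(d)}$. The bound is uniform over such subspaces.

*Proof.* We may assume the dimension is $N$. Put $d_{ic}=\operatorname{rank}P_{ic}$ and $\ell_{ic}=-\ln\det(I+S_{ic}/\alpha_{ic})$. By Proposition 3, $S$ has density
$$c_d\exp\Big(-\sum_{i,c}\frac{d_{ic}-N-1}2\,\ell_{ic}\Big)$$
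on a fixed bounded set. Integrating over small neighborhoods of $S=0$ shows that $c_d\le e^{o(d)}$. The $\ell_{ic}$ are bounded below, and $d_{ic}/d\to\alpha_{ic}$. Therefore the sum in the exponent is at least $(1-o(1))\,d\,\mathcal C(S)-o(d)$, uniformly in $S$. Integrate over $\{\mathcal C(S)\ge x\}$. ∎

**Lemma 8.** Let $Y_1,\dots,Y_m$ be linear maps into a Euclidean space, with $\|Y_i^\top Y_l\|\le h$ for $i\ne l$. Then there are mutually orthogonal projections $\Pi_i$ with $\|Y_i-\Pi_iY_i\|\le C_m\sqrt h$, where $C_m$ depends only on $m$.

*Proof.* Let $\Pi_1$ project onto the left singular vectors of $Y_1$ with singular value above $\sqrt h$. Then $\|(I-\Pi_1)Y_1\|\le\sqrt h$, and $\|\Pi_1Y_l\|\le\sqrt h$ for $l>1$. The maps $(I-\Pi_1)Y_l$, $l>1$, satisfy the hypothesis with $2h$. Induct inside the range of $I-\Pi_1$. ∎

### B.4 Proof of Theorem 1

**Part (a).** Fix a linear protocol of rate less than $R$. Let $Q$ be the law of $v_j$ given the inputs and earlier messages. The speaker knows $Q$. Let $Q_0=\mathcal N(0,I/d)$. Then
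$$\ln\frac{dQ}{dQ_0}(v_j)=\frac d2\big(\|v_j\|^2-\|\zeta_j\|^2\big)-\operatorname{tr}\ln\sigma_j(A_{i_j})=d\,(r_j+o_P(1)).$$
The speaker scans $\lceil e^{d(r_j+2\varepsilon)}\rceil$ public samples from $Q_0$. It accepts each with probability $\min\{1,e^{-d(r_j+\varepsilon)}\,dQ/dQ_0\}$ and sends the first accepted index.

The measure $\min\{Q,e^{d(r_j+\varepsilon)}Q_0\}$ has mass $1-o_P(1)$. Hence some sample is accepted with probability tending to one, and its law is within $o_P(1)$ of $Q$ in total variation. Do this for each of the finitely many messages. For small $\varepsilon$, the total rate is below $R$.

**Part (b).**

*Step 1: reductions.* By scaling, assume the outputs have norm at most one. Fix a tolerance for the statistic, and approximate the observables by polynomials.

Take the bins to be the nearest-point cells of a fine finite net $\{\lambda_{ic}\}$ of $\operatorname{supp}\nu_i$, with endpoints moved slightly to avoid atoms. Then $\sum_c\lambda_{ic}P_{ic}$ is close to $A_i$ in operator norm, both in $\mathcal H$ and for large $d$.

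Every polynomial in the $P_{ic}$ is a fixed linear combination of words in the $\mathring P_{ic}$. Let $\ell$ bound the lengths of the words that occur. It suffices to prove the following for every small $\varepsilon>0$.

> **Claim.** With probability at least $1-2\varepsilon-o(1)$, there is a linear protocol of rate at most $R+3\varepsilon/\ln2$ whose outputs in $\mathcal H$ have the same norms as the $u_a$ and reproduce every $\langle u_{a'},w(\mathring P)u_a\rangle$, $|w|\le\ell$, within $4\ell\varepsilon$.

By fixing the random seeds, we may assume the protocol is deterministic. Pad it to exactly $T=\lfloor Rd\rfloor$ bits.

Append a checking phase, used only in the analysis. For each $a$ and each word $w$ of length at most $\ell$, the nodes publish a vector $u_{a,w}$. We start from $u_{a,\emptyset}=u_a$. If $w=\mathring P_{ic}w'$, node $i$ picks $u_{a,w}$ within $\varepsilon$ of $\mathring P_{ic}u_{a,w'}$, from a net of the unit ball of size at most $(3/\varepsilon)^d$.

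The extended protocol has $T'=O(d)$ bits. Apply Lemma 6 to it. By Doob's inequality, $\max_t\|M^t\|_F^2\le C_2:=C_1/\varepsilon$ with probability at least $1-\varepsilon$.

Below we choose constants $\theta,J,\theta',N$, in this order, and then let $d\to\infty$. The constant $C_2$ depends on none of them.

*Step 2: boundedly many steps.* Let $\tau_0=0$. Let $\tau_{k+1}$ be the first $t>\tau_k$ such that $\|M^t-M^{\tau_k}\|_F\ge\theta$ or $t\in\{T,T'\}$. Martingale increments are orthogonal, so the expected number of these intervals is at most $C_1/\theta^2+2$. With probability at least $1-\varepsilon$, there are at most $J=\lceil(C_1/\theta^2+2)/\varepsilon\rceil$ of them.

List the times $0,\ \tau_1-1,\ \tau_1,\ \tau_2-1,\ \tau_2,\dots$ as $t_0,t_1,t_2,\dots$. The steps between them are of two kinds.

- A *short* step goes from $\tau_k$ to $\tau_{k+1}-1$. It changes $M$ by less than $\theta$ in Frobenius norm.
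- A *single* step goes from $\tau_{k+1}-1$ to $\tau_{k+1}$. It changes $M_i$ for at most one node $i$.

Let $V(t)\subset\mathbb R^d$ be the span of the following vectors:

- $b$, the outputs if $t\ge T$, and the checking vectors if $t=T'$;
- all eigenvectors of the $M^{t'}_{ic}$ with eigenvalue above $\theta'$ in absolute value, for $t'=t$ and for $t'\in\{\tau_k-1,\tau_k\}$ with $k\geq1$ and $\tau_k\le t$.

The box $\mathcal S^t$ determines $V(t)$. On the two events above, every $V(t)$ has dimension at most a constant $N$. The spaces $V_j=V(t_j)$ are nested, and $V_0=\mathbb Rb$.

Let $Q_j$ be the projection onto $V_j$, and put
$$S^j=Q_j\mathring PQ_j,\qquad\Delta^j=M^{t_j}-M^{t_{j-1}}.$$

*Step 3: two estimates.* Apply (7) to an orthonormal basis of $V(t)$, at every time $t$ with $\dim V(t)\le N$. There are $O(d)$ times, so the total failure probability is $O(1/d)$. Outside this failure event,
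$$\|S^j-Q_jM^{t_j}Q_j\|_F=o(1)\quad\text{for all }j.$$
Since $V_j$ contains the large eigenvectors, $\|M^{t_j}-Q_jM^{t_j}Q_j\|\le2\theta'$. Thus, for large $d$,
$$\|S^j-S^{j-1}-\Delta^j\|\le6\theta',\qquad\|S^j\|_F^2\le C_2+1,\qquad\|S^0\|=o(1).\tag{9}$$

Next, fix $k<J$ and condition on the box at $\tau=\tau_k$. Take unit vectors $u,v\in V(\tau)$ and different nodes $i,l$. Consider
$$X=\big\langle(Z_{ic}-M^\tau_{ic})u,\ (Z_{lc'}-M^\tau_{lc'})v\big\rangle.$$
Condition further on node $l$'s input and apply (7) to node $i$. Since $|X|\le4$, this gives $\mathbb E[|X|\mid\mathcal S^\tau]\le2\eta+8d^{-2}$.

The inputs remain independent in every later box. So for $t\ge\tau$,
$$\mathbb E[X\mid\mathcal S^t]=\big\langle(M^t_{ic}-M^\tau_{ic})u,\ (M^t_{lc'}-M^\tau_{lc'})v\big\rangle.$$
By Doob's inequality, the maximum of its absolute value over $t$ tends to zero in probability. Take a union bound over $k$, nodes, bins and pairs of basis vectors. Outside an event of probability $o(1)$, every short step $j$ satisfies
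$$\|Q_{j-1}\Delta^j_{ic}\Delta^j_{lc'}Q_{j-1}\|\le\theta'\qquad(i\ne l).\tag{10}$$

*Step 4: rounding to a sequential tuple.* Let $S$ be the last $S^j$, regarded as a tuple on $V(T')$. Let $L_j=V_j\ominus V_{j-1}$. The increment $S^j_{ic}-S^{j-1}_{ic}$ consists of a diagonal block on $L_j$, a block $Y_{ic}:V_{j-1}\to L_j$, and its transpose.

Define $K$ from $S$ by deleting $S^0$ and modifying each increment as follows.

- *Single step.* Keep the speaker's increment and delete the others. By (9), each deleted increment has norm at most $6\theta'$.
- *Short step.* Delete the diagonal blocks, which have norm at most $\theta+6\theta'$. Let $Y_i=[Y_{i1},Y_{i2},\dots]$. By (9) and (10), $\|Y_i^\top Y_l\|\le13q\theta'$ for $i\ne l$. Apply Lemma 8 in $L_j$, and replace $Y_{ic}$ by $\Pi_iY_{ic}$ and its transpose accordingly.

The same linear operation is applied to all bins of a node, so $\sum_cK_{ic}=0$.

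Order a basis as $b,L_1,L_2,\dots$. In a single step, assign all new basis vectors to the speaker. In a short step, use a basis adapted to the $\Pi_i$, assign the range of $\Pi_i$ to node $i$, and assign any remaining vectors arbitrarily. Then $K$ is sequential.

The diagonal blocks deleted in short steps act on mutually orthogonal spaces. Their sum therefore has norm at most $\theta+6\theta'$, however many there are. All other changes have total norm $O(J\sqrt{\theta'})+o(1)$, with a constant depending only on $m$ and $q$. Choosing $\theta'$ small gives
$$\|K-S\|\le3\theta.\tag{11}$$

Let $\alpha_0=\min\alpha_{ic}$, require $\theta\le\varepsilon\alpha_0/6$, and put $K'=(1-\varepsilon)K$. Since $S_{ic}\succeq-\alpha_{ic}I$, we get $I+K'_{ic}/\alpha_{ic}\succeq\frac\varepsilon2I$. So $K'$ is sequential with finite cost.

*Step 5: the cost.* The space $V(T)$ is spanned by an initial segment of the basis. Let $S^*$ and $K^*$ be the compressions of $S$ and $K$ to it.

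At time $T$, at most $e^{T\ln2+\varepsilon d}$ boxes have $D\le T\ln2+\varepsilon d$. Each determines its own $V(T)$. By Lemma 6(3), Lemma 7 and a union bound over these boxes,
$$\mathcal C(S^*)\le R\ln2+2\varepsilon$$
outside a further event of probability $o(1)$. By convexity, the same bound holds for $(1-\varepsilon)S^*$.

Every block of $K^*$ is zero or a projection of the corresponding block of $S^*$. Hence $\|K^*_{ic}\|_F\le\|S^*_{ic}\|_F$. Write $\varphi(x)=x^2/2+\varphi_3(x)$. On $[-1+\varepsilon/2,\ 2/\alpha_0]$,
$$|\varphi_3(x)-\varphi_3(x')|\le C_{\varepsilon,\alpha_0}\,|x-x'|\,(x^2+x'^2).$$
When $(1-\varepsilon)S^*$ is replaced by $(1-\varepsilon)K^*$, the quadratic part of (6) does not increase. By (11) and Weyl's inequality, each ordered eigenvalue moves by at most $3\theta$. So by (9), the remaining part changes by at most $C'_{\varepsilon,\alpha_0}\,\theta\,(C_2+1)$. For small enough $\theta$,
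$$\mathcal C\big((1-\varepsilon)K^*\big)\le R\ln2+3\varepsilon.\tag{12}$$

*Step 6: the statistic.* The checking vectors lie in $V(T')$. By induction on $|w|$, both $w(\mathring P)u_a$ and $w(S)u_a$ are within $\ell\varepsilon$ of $u_{a,w}$.

We have $\|K'-S\|\le2\varepsilon$ and $\|S\|\le1$. Also $\|K'\|\le1$, because the matrices $\alpha_{ic}I+K'_{ic}$ are positive definite and sum over $c$ to $I$. Therefore
$$\big|\langle u_{a'},w(\mathring P)u_a\rangle-\langle u_{a'},w(K')u_a\rangle\big|\le4\ell\varepsilon.$$

Realize $K'$ by the linear protocol of Lemma 5. The outputs lie in $V(T)$, so they are combinations of the initial messages that span $V(T)$. Stop the linear protocol after those messages.

By Lemma 5(1), its outputs have exactly the statistics $\langle u_{a'},w(K')u_a\rangle$. By Lemma 5(2) and (12), its rate is at most $R+3\varepsilon/\ln2$. This proves the claim and the theorem. ∎

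### B.5 Proof of Theorem 2

**Proof of Lemma 1.** The function $h_i(\omega)=\big(\int(\lambda+\omega)^{-1}d\nu_i\big)^{-1}$ is continuous and strictly increasing on $[0,\infty)$. It satisfies $h_i(\omega)-\omega\in[\mu,L]$.

For $s\ge s_0=\max_ih_i(0)$, let $\omega_i(s)=h_i^{-1}(s)$. The function $\sum_i(s-\omega_i(s))-s$ is nonnegative at $s_0$ and negative for $s>mL$. A zero of it gives the required constants. Moreover,
$$\omega_i(1+\gamma_i)=s^2\int\frac{\omega_i}{(\lambda+\omega_i)^2}\,d\nu_i<s^2\int\frac{d\nu_i}{\lambda+\omega_i}=s.$$
Thus $\beta_i<1-\omega_i/s$, and summing gives $\beta<1$.

Finally, put $y=(b+\sum_iz_i)/s$. The equation for $z_i$ says that $(A_i+\omega_iI)y=sy-z_i$. Summing over $i$ gives $Hy=b$. ∎

**Proof of Lemma 2.** We work in $\mathcal H$, where $B_i$ is a letter of node $i$. We maintain $\hat z_i\in V$ and $\xi_i\in\mathcal D_i(V)$, where $V$ is the span of the messages so far. Initially $\hat z_i=0$ and $\xi_i=B_ib$, which gives part 1.

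When node $i$ adds the direction $\hat v$, put $p=\langle\xi_i,\hat v\rangle$ and add $p\hat v$ to $\hat z_i$. Then $\xi_i$ becomes $\xi_i-p\hat v$, and each other $\xi_l$ becomes $\xi_l+pB_l\hat v$. Lemma 4 shows that the invariant is preserved and gives part 2.

For part 3, consider the vectors $B_{i_k}\cdots B_{i_1}\xi_{i_0}$, where $k\ge0$ and adjacent indices differ. They are orthogonal to $V$. By Lemma 3(2), they are mutually orthogonal, with squared norms $\gamma_{i_k}\cdots\gamma_{i_1}\Omega_{i_0}$.

To sum these norms, expand $\sum_n\beta^n$ and group runs of equal indices, using $\sum_{n\ge1}\beta_i^n=\gamma_i$. This shows that the products $\gamma_{i_k}\cdots\gamma_{i_1}$ over all alternating sequences sum to $1/(1-\beta)$. Those that are empty or have $i_1\ne i$ sum to $(1-\beta_i)/(1-\beta)$. The total squared norm is therefore $\Omega/(1-\beta)$.

Let $x_i$ be the sum of these vectors whose leftmost index is $i$. Then $x_i=\xi_i+B_i\sum_{l\ne i}x_l$. Hence $z_i=\hat z_i+x_i$ solves the system in Lemma 1, and
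$$H^{-1}b=\frac1s\Big(b+\sum_i\hat z_i\Big)+\frac1s\sum_ix_i.$$
The first term lies in $V$. The second is orthogonal to $V$ and has squared norm $\Omega/(s^2(1-\beta))$.

In the initial state, this gives $\langle b,H^{-1}b\rangle=1/s$ and $\|H^{-1}b\|^2=1/(s^2(1-\beta))$. Part 3 and the formula for $\chi$ follow. ∎

**Lower bound.** Take any linear protocol, and interpolate each update (5) linearly in $p^2$. Let $t_i$ be the accumulated sum of $p^2$ for node $i$, and let $t=\sum_it_i$. Then
$$\Omega_i=\gamma_i(1+t)-(1+\gamma_i)t_i,\qquad\Omega=\beta-(1-\beta)t.\tag{13}$$
By Lemma 2(2), a message of node $i$ has $2r_j\ge\ln\frac{\Omega_i}{\Omega_i-p^2}$. So $2\sum_jr_j\ge\int\sum_idt_i/\Omega_i$.

Differentiating $\Phi$ by means of (13), and using the Cauchy–Schwarz inequality, gives
$$\sum_i\frac{dt_i}{\Omega_i}=-d\Phi+\sum_i\frac{\beta_i}{\Omega_i}\,dt\ \ge\ -d\Phi-\frac{\big(\sum_i\sqrt{\beta_i(1-\beta_i)}\big)^2}{1-\beta}\,\frac{d\Omega}\Omega.\tag{14}$$
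By concavity of the logarithm, $\Phi\le(m-\beta)\ln\frac\Omega{m-\beta}$. Integrating (14), we obtain
$$2\sum_jr_j\ge\Lambda\ln\frac\beta\Omega-c_0,\qquad c_0=(m-\beta)\ln\frac\beta{m-\beta}-\sum_i(1-\beta_i)\ln\gamma_i.\tag{15}$$
For equal spectra, $\beta_i=\beta/m$. Then $c_0=0$ and $\Lambda=\frac{m-\beta}{1-\beta}=1+(m-1)\chi$.

Now suppose protocols of rate $R$ achieve (2) with probability bounded away from zero, along a sequence of dimensions. A successful output has norm at most $2/(m\mu)$, so we may replace larger outputs by zero.

By Theorem 1(b), for all $R'>R$ and $\epsilon'>\epsilon$, some linear protocol of rate below $R'$ has relative error at most $\epsilon'$. By Lemma 2(3), it has $\Omega\le\epsilon'^2$. Letting $R'\to R$ and $\epsilon'\to\epsilon$ in (15) gives
$$R\ge\frac\Lambda2\log_2\frac\beta{\epsilon^2}-\frac{c_0}{2\ln2}.$$

**Upper bound.** Consider the path $\Omega_i=\min\{\gamma_i,\ x\sqrt{\gamma_i}\}$. Let $x$ decrease from $\max_i\sqrt{\gamma_i}$ until $\Omega$ is slightly below $\epsilon^2$. Equations (13) determine $t$ and the $t_i$ along this path. They start at zero, are nondecreasing, and satisfy $\sum_it_i=t$.

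Once $x\le\min_i\sqrt{\gamma_i}$, equality holds in (14), and $d\Phi=(m-\beta)\,d\Omega/\Omega$. The earlier part of the path contributes a bounded amount. Hence
$$\int\sum_i\frac{dt_i}{\Omega_i}=\Lambda\ln\frac\beta\Omega+O(1).$$
The $O(1)$ term is bounded independently of $\epsilon$, and it is zero for equal spectra.

Divide the path into short pieces. For each piece, let nodes $1,\dots,m$ speak in turn. Node $i$ uses $p^2$ equal to the increment of $t_i$ on that piece. It uses $\delta$ with $\rho(\delta)^2=p^2/\Omega_i$, where $\Omega_i$ is computed by (5). This is the schedule of Algorithm 1.

As the pieces shrink, the values $\rho(\delta)$ tend to zero uniformly, and $\sum\rho(\delta)^2$ tends to $\int\sum_idt_i/\Omega_i$. By (3), the rate is at most $\frac1{2\ln2}\int\sum_idt_i/\Omega_i$, up to an arbitrarily small excess.

It remains to check the error for a fixed schedule. Given the inputs and the past, the law of $\mathcal Q_\delta(\xi_i)$ is invariant under orthogonal maps that fix $\xi_i$. We can therefore couple it with an independent $\zeta\sim\mathcal N(0,I/d)$ so that
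$$\mathcal Q_\delta(\xi_i)=\rho(\delta)\frac{\xi_i}{\|\xi_i\|}+\sqrt{1-\rho(\delta)^2}\,\zeta+o_P(1).$$
By induction, the algorithm stays within $o_P(1)$ of the linear protocol that sends these messages with $\|\xi_i\|$ replaced by $\sqrt{\Omega_i}$.

In $\mathcal H$, each such message is a unit vector orthogonal to the earlier ones, and its inner product with $\xi_i$ is $p$. So the algorithm's reference points are those of Lemma 2. Its squared relative error converges to $\Omega<\epsilon^2$, and it succeeds with probability tending to one. ∎

### B.6 Proof of Theorem 3

Projecting the output onto a ball that contains every possible target can only reduce the error. By Theorem 1(b) and continuity in $R$, it suffices to treat linear protocols in $\mathcal H$. By density, we may assume that the target $y=F(A)b$ is a finite combination of words applied to $b$.

Choose finitely many orthonormal letters for each node that span the letters in these words. With $V$ the span of the messages so far, we maintain a decomposition
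$$y=y_V+\sum_i\ \sum_{w\ i\text{-admissible}}w\,\xi_{i,w},\qquad y_V\in V,\quad\xi_{i,w}\in\mathcal D_i(V).$$
Here $w$ ranges over words in the chosen letters. For $k\ge1$, put
$$E_k=\sum_i\sum_{|w|=k-1}\|\xi_{i,w}\|^2.$$
Initially $E_k=a_k(F)$. By Lemma 3(2), the squared distance from $y$ to $V$ is always $\sum_{k\ge1}E_k$.

When node $i$ adds the direction $\hat v$, put $p_w=\langle\xi_{i,w},\hat v\rangle$ and subtract $p_w\hat v$ from $\xi_{i,w}$. If $w$ is empty, add $p_w\hat v$ to $y_V$. If $w=w'f$ with $f$ a letter of node $l$, add $p_wf\hat v$ to $\xi_{l,w'}$.

By Lemma 4, this preserves the decomposition. It moves at most a fraction $1-e^{-2r_j}$ of each $E_k$ down one level, and energy reaching level zero is removed.

Let $\pi_k(x)=\Pr(\mathrm{Poisson}(2x)<k)$, so that $\pi_0=0$ and $\pi_{k-1}\le\pi_k$. Splitting a Poisson variable into two independent parts gives
$$\pi_k(x+r)\le e^{-2r}\pi_k(x)+(1-e^{-2r})\pi_{k-1}(x).$$
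Let $x$ be the sum of the $r_j$ over messages not yet sent. Then $\sum_kE_k\pi_k(x)$ never decreases. It starts at $\sum_ka_k(F)\pi_k(\sum_jr_j)$ and ends at the squared distance from $y$ to $V$. This proves the first bound.

For $k>3R$, Markov's inequality gives $\pi_k(R\ln2)\ge1-\frac23\ln2>\frac12$. This proves the second. ∎

**Proof of Corollary 1.** In $\mathcal H$ we have $A_1^2=A_2^2=I$. By the Chebyshev recurrence, for $j\geq 1$ the operator $T_j(H/2)$ is the average of the two alternating products of $A_1,A_2$ of length $j$.

Write $f=\sum_jc_jT_j$. Then $a_j=c_j^2/2$ for $j\ge1$. So $\sum_{j>n}a_j$ is the squared distance, in $L^2$ of the arcsine law, from $f$ to the polynomials of degree at most $n$. If $3R<k$, Theorem 3 gives a squared error of at least $\epsilon^2/2-o_P(1)$. This rules out error $\epsilon/2$.

For the upper bound, each node rounds its eigenvalues to $\pm1$, which changes the target by $o(1)$. The nodes then publish the two alternating chains of length $k$ that start at $b$. Each new vector is rounded to a net of the unit ball with radius $\epsilon/(4k^2)$. This takes $2k$ messages of $O(d\log(2+k/\epsilon))$ bits each.

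The matrices are isometries, so rounding errors add along a chain. Since $|c_j|\le2$, the truncated Chebyshev series is obtained within $\epsilon/2$. Its distance from $f(H/2)b$ is at most $\epsilon+o_P(1)$. ∎
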